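# Cooperative Robust Output Regulation of Analytic Multi-Agent Systems over Jointly Connected Switching Networks by Distributed Digital Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers cooperative robust output regulation of heterogeneous uncertain nonlinear agents over jointly connected directed switching networks. Each follower measures only a weighted sum of its relative outputs. It has no communication channel and knows neither its neighbors nor the weights. We assume that the agents are real analytic, are forward complete and have a relative degree, that the weights are piecewise constant with a dwell time, and that the followers share a clock and know the model equations and network bounds. We show that semi-global practical regulation is solvable over these networks if and only if it is solvable when every follower is permanently linked to the leader. The agents may be arbitrarily unstable and the connectivity window arbitrarily long. For minimum phase agents without noise or unmodelled disturbances, we obtain global asymptotic regulation by a Zeno-free piecewise constant law. If the agents are also input-to-state practically stable, as Lorenz systems are, we obtain noise-tolerant global practical regulation with a uniform minimal inter-execution time. The equivalence fails for merely smooth agents, for continuously varying weights, and for agents with finite escape time.

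## 1 Introduction

In the cooperative robust output regulation problem, uncertain followers must track a reference and reject disturbances produced by a leader that only some of them can sense. For nonlinear agents on a static network, the problem was solved by distributed internal models in [2,3]. Liu and Huang [1] gave an event-triggered solution for agents of relative degree one, and [4] treated lower triangular agents. A follower in [1] measures very little. Its only signal is the *virtual error*, the sum of the differences between its output and those of its neighbors. Reference [1] closes by raising the same problem for switching networks.

Networks that switch among connected graphs were handled in continuous time in [5,6]. The natural condition, however, is joint connectivity, which allows the network to be disconnected at every instant. Two difficulties then arise. A follower without neighbors is blind, and its error may grow by an arbitrarily large factor. A follower with neighbors sees only a mixture of its own error and theirs, and averaging removes only a fixed fraction of that error.

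Existing results avoid these difficulties in various ways. References [7,8] use distributed observers, so the followers exchange controller states and measure their own outputs. Reference [9] achieves consensus for exponentially unstable linear agents, with a degree of instability limited by the network. Reference [10] places no such limit on the distributed estimation of a known linear system, but it transmits estimates with freshness indices. For a single linear plant, [11] tolerates measurement losses whose duration is limited by the plant. To our knowledge, it has remained open whether uncertain unstable or chaotic agents can be regulated over every jointly connected network from the virtual errors alone.

We answer this question for analytic, forward complete agents with a relative degree, under piecewise constant weights with a dwell time. First, for semi-global practical regulation, such networks are exactly as good as a permanent link from the leader to every follower (Theorem 3.1). This needs no minimum phase property, growth condition or polynomial steady state. Second, minimum phase agents of any relative degree can be regulated globally (Theorem 3.2). The regulation is asymptotic and Zeno-free in the absence of perturbations. For input-to-state practically stable agents, practical regulation is also achieved with a minimal inter-execution time that does not depend on the initial state. Finally, under the smoothness hypotheses of [1] alone, the extension to jointly connected networks is impossible (Proposition 2.1).

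These are solvability results. Our laws are driven by a common clock, unlike the asynchronous law of [1], and every follower must know the equations of all agents up to the uncertain parameters.

Several ingredients are classical. Signaling through the plant comes from decentralized control [12,13]. Distinguishing inputs and ascending chains of ideals for analytic systems appear in [14,15], and the expansion in iterated integrals is that of [16]. Alternating observation with open-loop steering was used in [17], and counting causal pasts is standard for dynamic networks [18]. The new step is Lemma 3.4. It shows that unknown mixtures of the errors, observed by different followers at different times, give each follower an accurate model of its own error up to a bounded positive factor.

**Notation.** $\mathrm{col}(\cdot)$ stacks vectors, $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbf 1_i$ is the $i$th unit vector. $L_X\phi$ is the Lie derivative of $\phi$ along $X$.

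## 2 Problem formulation and preliminaries

Consider the followers
$$\dot x_i=f_i(x_i,v,w)+g_i(x_i,v,w)(u_i+\omega_i),\quad y_i=Y_i(x_i,v,w),\quad e_i=y_i-y_0,\tag{1}$$
for $i=1,\dots,N$, and the leader
$$\dot v=S(v),\qquad y_0=q(v,w).\tag{2}$$
Here $x_i\in\mathbb R^{n_i}$, and the input $u_i$, the disturbance $\omega_i$ and the output $y_i$ are scalar. The unknown constant $w$ lies in a compact set $\mathbb W$, and $v$ lies in a compact forward invariant set $\mathbb V$. Both sets are known and may be arbitrarily large. The agents of [1] are the case $x_i=\mathrm{col}(z_i,y_i)$ with
$$\dot z_i=\bar f_i(z_i,y_i,v,w),\qquad \dot y_i=\bar g_i(z_i,y_i,v,w)+b_i(w)u_i,\tag{3}$$
and a neutrally stable linear leader.

Let $p=\mathrm{col}(x_1,\dots,x_N,v,w)$, which ranges over $\mathbb X=\mathbb R^{n_1+\dots+n_N}\times\mathbb V\times\mathbb W$. Then (1) and (2) take the form
$$\dot p=X_0(p)+\sum_{j=1}^N(u_j+\omega_j)X_j(p),\qquad e_i=E_i(p).\tag{4}$$

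**Assumption 1.** The functions in (1) and (2) are real analytic. For each $i$ there is $r_i\ge1$ such that, on $\mathbb X$, we have $L_{X_i}L_{X_0}^kE_i=0$ for $0\le k<r_i-1$, and $b_i:=L_{X_i}L_{X_0}^{r_i-1}E_i$ does not vanish.

Put $r=\max_i r_i$ and $\xi_i=\mathrm{col}(E_i,L_{X_0}E_i,\dots,L_{X_0}^{r_i-1}E_i)$. Thus $\xi_i$ consists of $e_i$ and its first $r_i-1$ derivatives.

**Assumption 2.** For every compact set of initial states in $\mathbb X$, every bound on the inputs and every finite horizon, the solutions of (4) with $\omega=0$ exist and remain in a compact set.

**Remark 2.1.** Assumption 2 holds whenever (4) is forward complete [19, Proposition 5.1]. It does not limit the rate of divergence of the solutions.

The network is given by weights $a_{ij}(t)\ge0$, for $i=1,\dots,N$ and $j=0,\dots,N$, with $a_{ii}=0$. The edge $(j,i)$ is present when $a_{ij}>0$. Follower $i$ measures only $e_{vi}+\varsigma_i$, where $\varsigma_i$ is noise and
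$$e_{vi}=\sum_{j=0}^Na_{ij}(t)(y_i-y_j)=\sum_{j=1}^NH_{ij}(t)e_j.\tag{5}$$
Here $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $j\ne i$.

**Assumption 3.** There are known constants $0<a\le d_m\le d_M$ and $\tau,T_0>0$ such that:

1. the weights are right-continuous and piecewise constant, with switching instants at least $\tau$ apart;
2. every nonzero weight is at least $a$, and every nonzero $H_{ii}$ lies in $[d_m,d_M]$;
3. for every $t\geq0$, each follower is reachable from node $0$ in the union of the graphs over $[t,t+T_0)$.

We fix these constants and call such a network *admissible*. An admissible network is a *star network* if $a_{i0}(t)>0$ and $a_{ij}(t)=0$ for all $t$ and all $i,j\ge1$.

A *distributed digital law* consists of instants $0=t_0<t_1<\cdots$ tending to infinity, and of maps that give the constant value of $u_i$ on $[t_k,t_{k+1})$ from the measurements of follower $i$ at $t_0,\dots,t_k$. The law is *uniform* if its values lie in a bounded set and its minimal inter-execution time $\tau_d=\inf_k(t_{k+1}-t_k)$ is positive. A perturbation has *size* $\nu$ if
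$$|\varsigma_i(t)|\le\nu,\qquad \int_t^{t+1}|\omega_i(s)|\,ds\le\nu\qquad\text{for all }i\text{ and }t.$$

**Problem 1.** Given a class of networks, a compact set $K_0\subset\mathbb X$ and $\epsilon>0$, find a uniform distributed digital law, a number $\nu>0$ and a compact set $K_1$ with the following properties. For every network in the class, every $p(0)\in K_0$ and every perturbation of size $\nu$:

1. $p(t)$ exists and lies in $K_1$ for all $t\ge0$;
2. $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$.

We call Problem 1 *solvable* over the class if this can be done for all $K_0$ and $\epsilon$.

**Remark 2.2.** The margin $\nu$ excludes designs that identify the system once from exact data and then run in open loop. Over star networks, Problem 1 splits into $N$ single-agent problems, in which follower $i$ permanently measures its own error up to a gain in $[d_m,d_M]$.

We first show that three of our hypotheses cannot be omitted.

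**Proposition 2.1.** *In each of the following cases there is a system for which Problem 1 is solvable over star networks but not over all admissible networks:*

*(a) "real analytic" is replaced by "smooth" in Assumption 1;*

*(b) the weights of the edges present may vary continuously between switching instants;*

*(c) Assumption 2 is dropped.*

*Proof.* Take $q=0$, $a=1/2$, $d_m=1$, $d_M=3$, $\tau=1$ and $T_0=2\pi$. The agents below are scalar, and over star networks they are regulated by sampled, saturated, high-gain proportional feedback.

For (a) and (b), let $v(t)=\mathrm{col}(\cos t,\sin t)$ and
$$\dot y_1=u_1,\qquad \dot y_2=\chi(v)y_2+u_2,\qquad \chi(v(t))=\dot\phi(t)/\phi(t),$$
where $\phi$ is positive and $2\pi$-periodic. Then $\mathrm{col}(1,\phi)$ is a free solution. Suppose that $H(t)\,\mathrm{col}(1,\phi(t))\equiv0$. Under any law, the initial states $0$ and $\mathrm{col}(1,\phi(0))$ then produce the same measurements and hence the same inputs. The two values of $e_1$ differ by $1$ forever, so regulation fails for $\epsilon<1/2$.

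For (a), take a smooth $\phi$ equal to $2$ on $[0,1]$ and to $1$ on $[2,3]$. Modulo $2\pi$, let $a_{10}=a_{12}=1$ on $[0,1)$ and $a_{21}=1$ on $[2,3)$. All other weights are zero.

For (b), take $\phi=e^{\sin t}$, so that $\chi(v)=v_1$. Modulo $2\pi$, let $a_{10}=1$ and $a_{12}=1/(\phi-1)$ on $[\pi/6,5\pi/6)$. Let $a_{20}=1$ and $a_{21}=\phi/(1-\phi)$ on $[7\pi/6,11\pi/6)$. All other weights are zero. In both cases $H\,\mathrm{col}(1,\phi)\equiv0$.

For (c), take $N=1$ and $\dot y_1=y_1^3+u_1$, with the edge absent on $[0,1)$ and present afterwards. The solutions from $\pm1$ receive the same input on $[0,1)$. Their difference satisfies $\dot D\ge D^3/4$ and $D(0)=2$, so one of them escapes by time $1/2$. $\square$

**Remark 2.3.** After adding decoupled equations $\dot z_i=-z_i$, the agents in (a) satisfy every assumption that [1] places on the agents and the leader. Their weights are $0$ or $1$, as in [1].

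## 3 Main Result

Throughout this section Assumptions 1–3 hold. Let $T=T_0+2\tau$ and $P=NT$. We divide time into *epochs* of length $P$ and each epoch into $N$ *periods* of length $T$. The plan is that each follower builds a model of itself during one epoch and uses it during the next.

Fix a compact set $K\subset\mathbb X$ and a number $U\ge1$. A *run* is a solution of (4) on $[0,2P]$ with $p(0)\in K$, $|u_j|\le U$, and a disturbance of size $\nu$. By Assumption 2 and Gronwall's inequality, for all small $\nu$ the runs exist and lie in one compact set $K'\subset\mathbb X$. Constants written as $C$ or $O(\cdot)$ depend only on the system, the network bounds, $K$ and $U$.

For a word $\alpha=\alpha_1\cdots\alpha_k$ over $\{0,\dots,N\}$, put $|\alpha|=k$ and $L_\alpha=L_{X_{\alpha_k}}\cdots L_{X_{\alpha_1}}$. For two states $p,\hat p$ and two vectors $\rho,\hat\rho\in\mathbb R^N$, define
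$$\psi_\alpha=\sum_{j=1}^N\big(\rho_jL_\alpha E_j(p)-\hat\rho_jL_\alpha E_j(\hat p)\big).$$
If $\rho$ and $\hat\rho$ are rows of two network matrices, then $\psi_\emptyset$ is the difference of the corresponding virtual errors.

The function $L_\alpha E_k$ depends only on $(x_k,v,w)$, so $L_{\alpha j}E_k=0$ for $j\notin\{0,k\}$. In particular, the word consisting of $r_j-1$ zeros followed by $j$ gives
$$\psi_\alpha=\rho_jb_j(p)-\hat\rho_jb_j(\hat p).\tag{6}$$
Consider two runs with total inputs $\mathsf u_j=u_j+\omega_j$ and $\hat{\mathsf u}_j=\hat u_j+\hat\omega_j$, and put $\mathsf u_0=1$. For constant $\rho,\hat\rho$,
$$\dot\psi_\alpha=\sum_{j=0}^N\mathsf u_j\psi_{\alpha j}+\sum_{j=1}^N(\mathsf u_j-\hat{\mathsf u}_j)\hat\rho_jL_{\alpha j}E_j(\hat p).\tag{7}$$

**Lemma 3.1.** *There is an integer $M\ge r$ such that $\Phi=\mathrm{col}(\psi_\alpha:|\alpha|\le M)$ satisfies*
$$\|\Phi(t')\|\le C\Big(\|\Phi(t)\|+\sum_{j=1}^N|\hat\rho_j|\int_I|\mathsf u_j-\hat{\mathsf u}_j|\,ds\Big)\tag{8}$$
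*for any two runs, any constant $\rho,\hat\rho$ and any $t,t'\in[0,2P]$. Here $I$ is the interval between $t$ and $t'$.*

*Proof.* The ring of germs of real analytic functions at a point is Noetherian [20]. Hence, for each point $(p,\hat p,\rho,\hat\rho)$, there is $m$ such that the $\psi_\alpha$ with $|\alpha|=m+1$ are combinations of those with $|\alpha|\le m$, with coefficients analytic on a neighborhood of the point. Differentiating these relations along the fields $(X_j(p),X_j(\hat p),0,0)$ shows that the same holds there for all longer words.

Cover $K'\times K'\times\{\|(\rho,\hat\rho)\|=1\}$ by finitely many relatively compact parts of such neighborhoods. Let $M$ be the largest of $r$ and the corresponding integers $m$. Then $|\psi_\alpha|\le C\|\Phi\|$ on this set for $|\alpha|=M+1$. By homogeneity, the inequality holds for all $\rho,\hat\rho$. Now apply Gronwall's inequality to (7), forward or backward in time. $\square$

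The next lemma shows that one short experiment controls $\Phi$.

**Lemma 3.2.** *There are a piecewise constant function $\pi:[0,1]\to\{0,1\}^N$ and points $\theta_1,\dots,\theta_Q\in[0,1]$ with the following property. If two runs both apply $u(t)=\pi((t-t_0)/\lambda)$ on $[t_0,t_0+\lambda]$, where $0<\lambda\le1$, and if $|\rho_j|,|\hat\rho_j|\le d_M$, then*
$$\|\Phi(t_0)\|\le C\Big(\lambda+\lambda^{-M}\big(\nu+\max_l|\psi_\emptyset(t_0+\lambda\theta_l)|\big)\Big).\tag{9}$$

*Proof.* Put $\pi_0=1$, $I_\emptyset=1$ and $I_{j\alpha}(t)=\int_0^t\pi_jI_\alpha\,ds$. The vector $\mathcal I=\mathrm{col}(I_\alpha:|\alpha|\le M)$ satisfies $\dot{\mathcal I}=\sum_{j=0}^N\pi_jD_j\mathcal I$. Here $D_j$ sends the basis vector $\alpha$ to $j\alpha$ if $|\alpha|<M$, and to zero otherwise.

We claim that the points reachable from any $\mathcal I(t)$, by piecewise constant inputs with values $0,\mathbf 1_1,\dots,\mathbf 1_N$, span the whole space. Differentiating with respect to the lengths of the pieces and taking linear combinations shows that their span contains every $D_{\alpha_1}\cdots D_{\alpha_k}\mathcal I(t)$. Since $I_\emptyset=1$, this vector is the basis vector $\alpha$ plus a combination of longer words. The claim follows by triangularity.

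We can therefore extend $\pi$ so as to leave the span of the past values of $\mathcal I$, whenever that span is proper. After finitely many extensions, some values $\mathcal I(\theta_1),\dots,\mathcal I(\theta_Q)$ form a basis. Rescaling time to $[0,1]$ multiplies each coordinate by a nonzero constant and preserves this property.

During the experiment, (7) gives $\dot\psi_\alpha=\sum_j\pi_j\psi_{\alpha j}+O(\|\omega\|+\|\hat\omega\|)$. Substituting the integral form of this identity into itself yields
$$\psi_\emptyset(t_0+\lambda\theta)=\sum_{|\alpha|\le M}\lambda^{|\alpha|}\psi_\alpha(t_0)I_\alpha(\theta)+O(\lambda^{M+1}+\nu).$$
Set $\theta=\theta_1,\dots,\theta_Q$ and solve for the numbers $\lambda^{|\alpha|}\psi_\alpha(t_0)$. This gives (9). $\square$

We now describe the protocol for $(K,U)$ in the epoch $[0,P]$. It has one small parameter $h\le\tau/4$, with $T/h$ an integer. Put
$$\delta=h^{2M+2},\qquad \mu=h^5,\qquad \nu=h^\kappa,\qquad \kappa=\max\{2M+2,\,5r+5\}.\tag{10}$$
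The epoch is divided into *frames* of length $h$. A frame starting at $t_0$ has three phases.

1. **Probe.** For a time $h^2$, follower $i$ applies $\pi_i((t-t_0)/h^2)$. It samples its measurement at the instants $t_0+h^2\theta_l$.
2. **Broadcast.** The followers take turns, and each sends twice the log that it had at $t_0$. Logs and their transmission are described below.
3. **Hold.** For the rest of the frame, follower $i$ applies a value in $[-U,U]$ chosen at $t_0$.

The first two phases form the *burst*, which we regard as a closed interval.

The *record* of a follower for a frame consists of its probe samples and its held value. These numbers are rounded to multiples of $\delta$ and clipped to a fixed range that contains all values occurring in runs. The *log* of a follower is a table with one field for each follower and each frame of the epoch. It is empty at the start of the epoch. A log is encoded as a string of $O(h^{-1}\log(1/h))$ bits, with the zero string standing for the empty log.

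Each bit occupies a cell of length $(r+1)\mu$. All inputs vanish in the cell, except that the sender applies the value of the bit during the last subinterval of length $\mu$. Every other follower takes $r+2$ samples spaced by $\mu$ and forms their $(r+1)$th difference $\Delta$. It reads $1$ if $|\Delta|>\mu^{r+1/2}$, and $0$ otherwise. It accepts a message if its two readings of that message agree. At the end of the frame, it enters its own record and fills empty fields from the accepted messages.

For small $h$, the broadcast lasts $O(h^4\log(1/h))\le h^3$. Thus a burst lasts at most $2h^2$, and the broadcasts of one epoch last $O(h^2)$ in total. Distinct sampling and update instants are at least $h^5$ apart.

**Lemma 3.3.** *Let $h$ be small, let $p(0)\in K$, and let the perturbation have size $\nu$. Then every entry of every log is the true record. If the weights are constant on a burst and $a_{ij}>0$ there for a follower $j$, then follower $i$ receives the log of $j$ in that burst.*

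*Proof.* Consider a closed cell on which the weights are constant. With zero inputs and no perturbation, $e_{vi}$ has bounded derivatives of order $r+1$ on the cell, so $\Delta=O(\mu^{r+1})$. The perturbation adds $O(\nu)=O(\mu^{r+1})$.

A pulse of the sender $j$ changes only the last sample, and only through $e_j$. By Assumption 1 and Taylor's formula, the change is
$$-a_{ij}\big(b_j(p)\mu^{r_j}/r_j!+O(\mu^{r_j+1})\big).$$
On $K'$, $|b_j|$ is bounded away from zero, and $a_{ij}$ is either zero or at least $a$. Hence, for small $h$, follower $i$ reads the bit correctly if $a_{ij}>0$, and reads $0$ if $a_{ij}=0$.

A burst contains at most one switching instant. So the weights are constant during at least one of the two copies of each message. An accepted message is therefore either the sender's log or the empty log. Both assertions follow, the first by induction over the frames. $\square$

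A *scenario* consists of an admissible network $\hat H$ and a run $\hat p$, both restricted to $[0,P]$, whose inputs follow the three phases with arbitrary bits and arbitrary held values in $[-U,U]$. It is *compatible* with a log if its noise-free virtual errors and its held values agree with every record in the log to within $2\delta$. By Lemma 3.3, the true scenario is compatible with every log.

At time $P$, follower $i$ selects any scenario compatible with its log. From it, the follower keeps two things:

- the state $(\hat x_i(P),\hat v(P),\hat w)$;
- the value $\hat d_i>0$ of $\hat H_{ii}$ on an interval of length $\tau$ in $[0,P]$ on which $\hat H$ is constant and $\hat H_{ii}>0$.

Such an interval exists by Step 1 of the next proof. On $[P,2P]$, the follower integrates its own equation and (2) from this state, with its own input $u_i$. We call the result its *model*, and write $\hat e_i$ and $\hat\xi_i$ for the corresponding errors.

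**Lemma 3.4.** *Let $h$ be small, let $p(0)\in K$, and let the perturbation have size $\nu$. For each $i$ and each scenario compatible with the log of follower $i$, there is $d_i\in[d_m,d_M]$ such that*
$$\|d_i\xi_i(t)-\hat d_i\hat\xi_i(t)\|\le Ch^2,\qquad t\in[P,2P],\tag{11}$$
*whatever inputs bounded by $U$ are applied on $[P,2P]$.*

*Proof.* Extend $\hat p$ to $[P,2P]$ with the input $u_i$ for agent $i$ and zero input for the others. Then $p$ and $\hat p$ are both runs.

*Step 1: usable bursts.* Apply Assumption 3 to a period with a margin $\tau$ removed at each end. We obtain a spanning tree rooted at $0$, each edge of which is present on an interval of length $\tau$ inside the period on which the weights are constant. Any interval of length $\tau$ contains two consecutive frames. Any admissible network is constant on the burst of at least one of these two frames.

Call a burst *clean* if $H$ and $\hat H$ are both constant on it. Suppose that the log of $i$ contains the record of follower $k$ for a clean burst starting at $t_0$. Let $\rho,\hat\rho$ be the $k$th rows of $H,\hat H$ there. Then $|\psi_\emptyset|\le4\delta$ at the probe samples. Lemma 3.2, with $\lambda=h^2$, gives
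$$\|\Phi(t_0)\|=O(h^2).\tag{12}$$

*Step 2: a closed set of followers.* Let $\Lambda_j(t)$ be the log of $j$ at a frame boundary $t$, and put
$$B_m=\{j:\Lambda_j(mT)\subset\Lambda_i(P)\},\qquad m=0,\dots,N.$$
Logs grow with time, so $B_0\supset B_1\supset\dots\supset B_N\ni i$. These are $N+1$ nonempty subsets of $\{1,\dots,N\}$. Hence $B_m=B_{m+1}=:A$ for some $m$. Put $J=[mT,(m+1)T]$ and $t_1=(m+1)T$.

The log of $i$ contains all records made during $J$ by members of $A$. Moreover, suppose that a follower $j$ is a neighbor of $k\in A$ during a clean burst in $J$. By Lemma 3.3,
$$\Lambda_j(mT)\subset\Lambda_k(t_1)\subset\Lambda_i(P),$$
so $j\in B_m=A$.

For each $k\in A$, use Step 1 to choose a clean burst in $J$, starting at $t^k$, on which the tree edge entering $k$ is present in the true network. Let $\rho^k,\hat\rho^k$ be the $k$th rows of $H,\hat H$ on that burst. Every $\rho^k$ is supported in $A$, and the parent of $k$ lies in $A\cup\{0\}$.

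The matrix $G=[\rho^k_j]_{k,j\in A}$ is nonsingular. Indeed, suppose $Gs=0$, and set $s_0=0$. By (5), each $s_k$ is a weighted average of its neighbors' values, with positive weight on its parent. A positive maximum or a negative minimum of $s$ would therefore pass from parent to parent until it reached node $0$, which is impossible. For each of the finitely many choices of $A$ and of the tree, these matrices form a compact set. Hence $\|G^{-1}\|\le C$.

*Step 3: transport to a common time.* Let $\Phi^k$ correspond to the rows $\rho^k,\hat\rho^k$. By (12), $\|\Phi^k(t^k)\|=O(h^2)$.

For $j\in A$, the held values of the two runs differ by at most $4\delta$ throughout $J$. The probes coincide, and the broadcasts last $O(h^2)$. Therefore
$$\int_J|\mathsf u_j-\hat{\mathsf u}_j|\,ds=O(h^2),\qquad j\in A.$$
For $j\notin A$, this integral is only $O(1)$. However, $\rho^k_j=0$ for such $j$, so (6) at time $t^k$ gives $\hat\rho^k_j=O(h^2)$. Thus every term on the right of (8) is $O(h^2)$, and
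$$\|\Phi^k(t_1)\|=O(h^2),\qquad k\in A.\tag{13}$$

*Step 4: separating the errors.* Let $c_j=b_j(p(t_1))/b_j(\hat p(t_1))$, which is bounded and does not depend on $k$. By (6) and (13), $\hat\rho^k_j=c_j\rho^k_j+O(h^2)$ for all $j$. Substituting this into (13) gives
$$\sum_{j\in A}\rho^k_j\big(L_\alpha E_j(p(t_1))-c_jL_\alpha E_j(\hat p(t_1))\big)=O(h^2),\qquad k\in A,\ |\alpha|\le M.$$
Since $\|G^{-1}\|\le C$, each bracket is $O(h^2)$. For $j=i$, this says that $\|\Phi(t_1)\|=O(h^2)$ for the pair $\rho=\mathbf 1_i$, $\hat\rho=c_i\mathbf 1_i$.

For this pair, only the input of agent $i$ enters the sum in (8). Follower $i$ has all its own records, and its model uses its own input. Hence $\int_0^{2P}|\mathsf u_i-\hat{\mathsf u}_i|\,ds=O(h^2)$, and (8) yields
$$L_\alpha E_i(p(t))-c_iL_\alpha E_i(\hat p(t))=O(h^2),\qquad t\in[0,2P],\ |\alpha|\le M.\tag{14}$$

*Step 5: the scale.* By Step 1, the interval that defines $\hat d_i$ contains a clean burst. Let $t'$ be its start, and put $d_i=H_{ii}(t')$. At time $t'$, (6) and (12) give $d_ib_i(p)-\hat d_ib_i(\hat p)=O(h^2)$, while (14) gives $b_i(p)-c_ib_i(\hat p)=O(h^2)$. Therefore
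$$\hat d_i=d_ic_i+O(h^2).$$
Since $\hat d_i\ge d_m$, we have $d_i\ne0$ for small $h$, and hence $d_i\in[d_m,d_M]$. Finally,
$$d_i\xi_i-\hat d_i\hat\xi_i=d_i(\xi_i-c_i\hat\xi_i)+(d_ic_i-\hat d_i)\hat\xi_i,$$
which is $O(h^2)$ by (14). $\square$

**Remark 3.1.** No observability is assumed, and $\hat p$ need not be close to $p$. The lemma also does not require any neighbor to be regulated. Since logs are emptied at each epoch, it applies to every epoch that starts in $K$, regardless of the past.

Lemma 3.4 leads to our first main result.

**Theorem 3.1.** *Under Assumptions 1 and 2, Problem 1 is solvable over all networks satisfying Assumption 3 if and only if it is solvable over star networks.*

*Proof.* Star networks are admissible, which proves necessity.

For sufficiency, fix $K_0$ and $\epsilon$. Let $K_0'$ be a compact set containing all solutions on $[0,P]$ that start in $K_0$, with inputs bounded by $1$ and small disturbances. Take a law that solves Problem 1 over star networks for $(K_0',\epsilon)$. Let $\nu_*$ be its margin, $K_1'$ its state bound, and $U\ge1$ a bound on its values. Put $K=K_0'\cup K_1'$, and apply the protocol for $(K,U)$ in every epoch.

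In the first epoch, all held values are zero. From time $P$ on, follower $i$ feeds the signal $\hat d_i\hat e_i(t)$ of its current model to the star law. If no compatible scenario exists, it feeds zero. Let $u_i^*$ be the output of the star law. The value held in a frame starting at $t_0$ is $u_i^*(t_0)$. This defines a uniform distributed digital law.

The applied input differs from $u_i^*$ only during bursts and during frames that contain an update instant of the star law. In any unit interval, these have total length $O(h)$, with a constant depending on the inter-execution time of the star law. So, for small $h$, the signal $u_i-u_i^*+\omega_i$ is a disturbance of size $\nu_*$.

Suppose that $p(0),p(P),\dots,p((n-1)P)$ lie in $K$. By Lemma 3.4, on $[P,(n+1)P)$ the signal fed to the star law is $d_i(t)e_i(t)$ plus noise bounded by $Ch^2\le\nu_*$. Here $d_i(t)\in[d_m,d_M]$ is constant on each epoch. On this interval, $p$ is therefore an initial segment of a closed-loop solution over the star network $a_{i0}=d_i(t)$. That solution starts in $K_0'$ and has a perturbation of size $\nu_*$, so it stays in $K_1'$.

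By induction, $p$ is such a solution on all of $[P,\infty)$. Both properties of Problem 1 follow. $\square$

For the global results we need two more assumptions. In both, $\beta$ is of class $\mathcal{KL}$ and $\gamma$ is nonnegative and nondecreasing, with $\gamma(0)>0$ allowed. The inequalities are required along all solutions in $\mathbb X$, for all $i$ and all $t\ge t_0$.

**Assumption 4.** $\|x_i(t)\|\le\beta(\|x_i(t_0)\|,t-t_0)+\gamma\big(\sup_{[t_0,t]}\|\xi_i\|\big)$.

**Assumption 5.** $\|x_i(t)\|\le\beta(\|x_i(t_0)\|,t-t_0)+\gamma\big(\sup_{[t_0,t]}|u_i+\omega_i|\big)$.

**Remark 3.2.** Assumption 4 is a practical version of the minimum phase property of [21]. For (3), it follows from Assumptions 2 and 4 of [1], which make $z_i-\mathbf z_i(v,w)$ input-to-state stable with respect to $e_i$ for a smooth function $\mathbf z_i$. Assumption 5 is input-to-state practical stability. It allows chaotic behavior and is used only in Theorem 3.2(ii).

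For $\zeta\in\mathbb R^{r_i}$, take the polynomial of degree at most $2r_i-1$ whose derivatives of orders $0,\dots,r_i-1$ equal $\zeta$ at time $0$ and vanish at time $P$. Write the vector of these derivatives at time $t$ as $\Pi_i(t)\zeta$. Thus $\Pi_i(0)$ is the identity and $\Pi_i(P)=0$. Put $c_0=\max_i\max_{[0,P]}\|\Pi_i\|$.

**Lemma 3.5.** *Let Assumption 4 hold. For each $R$ there are $U_R\ge1$ and $C_R$, nondecreasing in $R$, with the following property for all $h$ below a threshold depending on $R$. If the model of follower $i$ satisfies $\|\hat x_i(t_0)\|\le R$ at the start $t_0$ of an epoch, then it determines held values bounded by $U_R$ for that epoch. If these values are applied, and $\|d_i\xi_i-\hat d_i\hat\xi_i\|\le\sigma$ during the epoch for some $d_i\in[d_m,d_M]$, then*
$$\|\xi_i(t)-\Pi_i(t-t_0)\xi_i(t_0)\|\le\eta:=C_R(\sigma+h),\qquad t\in[t_0,t_0+P].\tag{15}$$

*Proof.* Let $e^*$ be the first component of $\Pi_i(t-t_0)\hat\xi_i(t_0)$. Apply to a copy of the model the feedback
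$$u^*=\big((e^*)^{(r_i)}-L_{X_0}^{r_i}E_i\big)/b_i.$$
The error of this copy equals $e^*$. By Assumption 4, its state exists throughout the epoch and is bounded in terms of $R$. Hence $u^*$ and $\dot u^*$ are bounded in terms of $R$.

In each frame, hold the value of $u^*$ at the start of the frame. Including the bursts, the applied input differs from $u^*$ in $L^1$ by at most $h$ times a constant depending on $R$. By Gronwall's inequality, a bound of the same form holds for $\hat\xi_i(t)-\Pi_i(t-t_0)\hat\xi_i(t_0)$. Writing $\Pi=\Pi_i(t-t_0)$, we have
$$d_i\big(\xi_i(t)-\Pi\xi_i(t_0)\big)=\big(d_i\xi_i(t)-\hat d_i\hat\xi_i(t)\big)+\hat d_i\big(\hat\xi_i(t)-\Pi\hat\xi_i(t_0)\big)+\Pi\big(\hat d_i\hat\xi_i(t_0)-d_i\xi_i(t_0)\big).$$
This gives (15). $\square$

We say that a follower *steers* during an epoch if it applies these held values.

**Theorem 3.2.** *Under Assumptions 1–4, the following statements hold over all admissible networks.*

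*(i) Problem 1 is solvable, with $\|e(t)\|\le\epsilon$ for all $t\ge2P$.*

*(ii) Suppose that Assumption 5 also holds. For every $\epsilon>0$ there are a uniform distributed digital law and $\nu>0$ such that, for every initial state in $\mathbb X$ and every perturbation of size $\nu$ with $|\omega_i|\le1$, the state is bounded and $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$.*

*(iii) There is a distributed digital law, not uniform, such that for every initial state in $\mathbb X$ and zero perturbation, the state and the inputs are bounded and $e(t)\to0$.*

*In (i) and (ii), for $\epsilon\le1$, one can achieve $\tau_d\ge c\epsilon^5$ and $\nu\ge c\epsilon^\kappa$, where $c,\kappa>0$ do not depend on $\epsilon$.*

*Proof.* Given $R_1\ge1$, put
$$R=R_1+\beta(R_1,0)+\gamma(c_0R_1+1).\tag{16}$$
We use the following observation. Suppose that $\|x_i\|,\|\xi_i\|\le R_1$ at the start of an epoch, and that (15) holds in this and some consecutive later epochs, with
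$$(c_0+1)\eta\le\min\{1,\epsilon/\sqrt N\}.\tag{17}$$
Then $\|\xi_i\|\le c_0R_1+1$ in the first of these epochs, and $\|\xi_i\|\le\eta$ at the end of each. Consequently $\|\xi_i\|\le(c_0+1)\eta$ in all but the first. By Assumption 4, $\|x_i\|\le R$ throughout.

*(i)* Hold zero in the first epoch. Let $R_1\ge1$ bound all $\|x_i(P)\|$ and $\|\xi_i(P)\|$ arising from $K_0$ under inputs bounded by $1$ and small disturbances. Define $R$ by (16), and put $U=U_R$. Let $K$ be the union of $K_0$ and $\{p\in\mathbb X:\max_i\|x_i\|\le R\}$. Apply the protocol for $(K,U)$ in every epoch.

At the start of each later epoch, follower $i$ selects a compatible scenario whose final state satisfies $\|\hat x_i\|\le R$, and steers. If there is none, it holds zero. By Lemma 3.4 we may take $\sigma=Ch^2$, so $\eta=O(h)$. Choose $h$ to satisfy (17).

The observation shows inductively that every epoch starts in $K$, and that the true scenario is always an eligible choice. Thus every follower steers from time $P$ on, and $\|e(t)\|\le\epsilon$ for $t\ge2P$.

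*(ii)* Choose $R_1\ge\gamma(2)+1$ such that $\|x_i\|\le\gamma(2)+1$ implies $\|\xi_i\|\le R_1$. Define $R$ by (16), and put
$$U=U_R,\qquad \bar R=\gamma(U+1)+1,\qquad K=\{p\in\mathbb X:\max_i\|x_i\|\le\bar R\}.$$
Choose an integer $n_0\ge1$ with $\beta(\bar R,n_0P)\le1$. Apply the protocol for $(K,U)$ in every epoch, with $h$ satisfying (17).

Each follower holds zero in the first epoch. At the start of a later epoch, a follower that is not resting looks for a compatible scenario whose final state satisfies $\|\hat x_i\|\le R$. If it finds one, it steers. Otherwise it *rests* for $n_0$ epochs, holding zero while continuing the bursts.

The total inputs never exceed $U+1$. By Assumption 5, the state is bounded and remains in $K$ after a finite time. By Remark 3.1, there is then a time $t_*$ after which the state is in $K$, all models satisfy (11), and the true scenario is always compatible.

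Suppose that follower $i$ begins a rest after $t_*$. During the rest $|u_i+\omega_i|\le2$, so at its end $\|x_i\|\le\beta(\bar R,n_0P)+\gamma(2)\le\gamma(2)+1$. The true scenario is then eligible, and the follower steers. By the observation, $\|x_i\|\le R$ from then on, so it never rests again.

Hence every follower steers in all sufficiently late epochs. By (15) and (17), eventually $\|\xi_i\|\le\epsilon/\sqrt N$ for every $i$.

In (i) and (ii), $K$ and $U$ do not depend on $\epsilon$, and (17) allows $h$ of order $\epsilon$. The bounds on $\tau_d$ and $\nu$ follow from (10).

*(iii)* Put $\bar R_0=\bar U_0=1$. For $n\ge1$, let $\bar R_n\ge\bar R_{n-1}$ be an integer that bounds all $\|x_i(nP)\|$ when $\max_i\|x_i(0)\|\le n$ and the inputs are bounded by $\bar U_{n-1}$. It exists by Assumption 2. Put $\bar U_n=\max\{\bar U_{n-1},U_{\bar R_n}\}$.

In the epoch starting at $nP$, apply the protocol for the set $\{p\in\mathbb X:\max_i\|x_i\|\le\bar R_n\}$ and the bound $\bar U_{n+1}$, with frame length $h_n$. Let $\sigma_{n+1}$ be the resulting right side of (11). Choose the $h_n$ so small that the lemmas apply and
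$$C_{\bar R_n}(\sigma_n+h_n)\le1/n,\qquad n\ge1.$$
This imposes finitely many smallness conditions on each $h_n$.

Hold zero in the first epoch. At time $nP$, follower $i$ finds the least positive integer $R\le\bar R_n$ for which a compatible scenario with $\|\hat x_i(nP)\|\le R$ exists. It steers with that scenario. If there is no such $R$, it holds zero. The inputs in this epoch are thus bounded by $\bar U_n$.

Once $n-1\ge\max_i\|x_i(0)\|$, the true scenario is eligible and (15) holds with $\eta\le1/n$. Hence $\xi_i(t)\to0$, and $x_i$ is bounded by Assumption 4. The selected integer $R$ is at most $\|x_i(nP)\|+1$, so the inputs are bounded too. Each epoch contains finitely many update instants, which excludes Zeno behavior. $\square$

**Remark 3.3.** For analytic agents of the form (3) satisfying Assumption 5, part (ii) gives the global practical regulation sought in [1] over jointly connected networks, from the same measurements. It needs no polynomial steady-state input and no continuous monitoring, and $\tau_d$ does not depend on the initial state. Without Assumption 5, we obtain a uniform law semi-globally and a non-uniform law globally. We do not claim a global law with positive $\tau_d$ in that case.

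**Remark 3.4.** A log takes finitely many values, so the selection of a scenario is a finite table. We have not estimated $M$ or the constants. The table may be very large and the noise margin very small.

## 4 An Example

Consider the Lorenz agents of [1]:
$$\begin{aligned}\dot z_{1i}&=c_{1i}(z_{1i}-y_i),\\ \dot z_{2i}&=c_{2i}z_{2i}+z_{1i}y_i,\\ \dot y_i&=c_{3i}z_{1i}-y_i-z_{1i}z_{2i}+b_iu_i,\qquad e_i=y_i-v_1.\end{aligned}$$
The leader is a harmonic oscillator, and $\mathbb V$ is a disc. Let the parameters range over any compact set on which $c_{1i}<0$, $c_{2i}<0$ and $b_i\ne0$. This set may contain the chaotic values $(c_{1i},c_{2i},c_{3i})=(-10,-8/3,28)$, and the sign of $b_i$ may be unknown.

Assumption 1 holds with $r_i=1$. For Assumption 4, note that $z_{1i}$ is the output of an exponentially stable linear filter driven by $y_i=e_i+v_1$. In turn, $z_{2i}$ is the output of such a filter driven by $z_{1i}y_i$.

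For Assumption 5, put $m_i=c_{3i}-c_{1i}$ and $V_i=z_{1i}^2+y_i^2+(z_{2i}-m_i)^2$. The cross terms cancel, and
$$\tfrac12\dot V_i=c_{1i}z_{1i}^2-y_i^2+c_{2i}z_{2i}(z_{2i}-m_i)+b_iy_iu_i.$$
Thus $\dot V_i\le-k_1V_i+k_2(1+u_i^2)$, with positive constants that are uniform over the parameter set. This gives Assumptions 2 and 5.

By Theorem 3.2(ii), these agents can be regulated globally, to any accuracy, over all admissible networks. For instance, the network may have at most one edge at any time, and no edge at all for any prescribed fraction of the time less than one.

If $-y_i$ in the third equation is replaced by $+y_i$, the same calculation gives $\dot V_i\le k_2(1+V_i+u_i^2)$. Assumptions 1, 2 and 4 still hold, so parts (i) and (iii) apply.

## 5 Conclusion

For analytic, forward complete agents with a relative degree and a common clock, we have shown that jointly connected networks with a dwell time permit semi-global practical regulation from the virtual errors exactly when permanent links to the leader do. For minimum phase agents this gives global asymptotic regulation in the absence of perturbations. It also gives global practical regulation by a uniform digital law when the agents are input-to-state practically stable. Removing the common clock, and finding laws of moderate complexity, remain open.
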